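\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}[section]
\def\X{\mathcal X}\def\F{\mathcal F}\def\E{\mathcal E}\def\M{\mathfrak M}
\def\BB{\mathbb B}\def\SP{\mathbb S}\def\A{\mathsf A}
\def\eps{\varepsilon}\def\hw{\hat w}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Low-Tubal-Rank Tensor Recovery via Factorized Gradient Flow Can Take Exponential Time for Every Isometry Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the tensor restricted isometry property (T-RIP) makes factorized gradient methods efficient for low-tubal-rank tensor recovery. We show that it does not, however small the isometry constant is. Our target has tubal-rank one and condition number one, and its rank may be known exactly or overestimated. For every $\delta>0$ we construct noiseless measurements with T-RIP constant $\delta$ on which the gradient flow, started from a small Gaussian tensor, keeps a relative error above $0.99$ until time $\exp(n_3^{1/60})$ with high probability. Here $n_3$ is the number of frontal slices, and $\delta$ may even be polynomially small in $n_3$. The loss has no spurious local minima, and the corresponding matrix problem is solved in logarithmic time. The delay arises because one Fourier slice repeatedly exchanges the growing direction of the other slices for a decaying one. We also show that, at rank one and condition number one, the critical isometry constant of factorized gradient descent with a fixed step size is of order $n_3^{-1/2}$.
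\end{abstract}

\begin{IEEEkeywords}
low-tubal-rank tensor recovery, restricted isometry property, factorized gradient descent, gradient flow, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

Videos, hyperspectral images and multichannel recordings are naturally stored as third-order tensors, and are often close to having low tubal-rank \cite{KM}. Low-tubal-rank tensor recovery (LTRTR) seeks such a tensor $\X_\star$ from linear measurements $\mathbf y=\M(\X_\star)\in\mathbb R^m$. The standard hypothesis on $\M$ is the T-RIP, under which convex programs based on the tensor nuclear norm succeed \cite{Zhang}. Solving these programs requires repeated tensor singular value decompositions (t-SVD).

To avoid this cost, Liu, Han, Tang, Zhao and Wang \cite{Liu} write a positive semi-definite target as $\F*\F^*$ and apply factorized gradient descent (FGD) to
\begin{equation}\label{loss}
\min_{\F\in\mathbb R^{n\times r\times n_3}}\ \tfrac14\|\mathbf y-\M(\F*\F^*)\|_2^2 .
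\end{equation}
Their analysis, and later ones for small random initialization \cite{Karnik,Liu26}, rest on the T-RIP. The basic question behind this line of work is the following.

\begin{quote}
\emph{Does a sufficiently small T-RIP constant, independent of $n_3$, guarantee that gradient descent on \eqref{loss} converges quickly?}
\end{quote}

There are good reasons to expect so. For matrices of bounded rank and condition number the answer is yes \cite{SS}. A small constant also excludes spurious local minima of \eqref{loss}. Moreover, it implies that at every moment most Fourier slices feel almost the same force as under complete observation, where escaping the origin takes logarithmic time. We prove that the answer is nevertheless no, and that for the gradient flow the failure is exponential. Table \ref{tab} summarizes the situation.

\begin{table}[h]
\caption{Gradient methods from random initialization. The last column suppresses step size and accuracy; $\alpha$ is the initialization scale.}
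\label{tab}\centering
\begin{tabular}{llll}\hline
result & problem & isometry constant & behaviour\\\hline
\cite{Du} & spline function in dimension $d$ & not applicable & $e^{\Omega(d)}$ iterations\\
\cite{SS} & matrix, bounded rank and condition number & small constant & $O(\log(1/\alpha))$ iterations\\
Theorem 1 & tensor, rank one, condition number one & any constant, or $n_3^{-c}$ & flow needs time $\exp(n_3^{1/60})$\\
Theorem 2(a) & the same & $c\,n_3^{-1/2}$ & $O(\log(1/\alpha))$ iterations\\
Theorem 2(c) & the same & $C\,n_3^{-1/2}$ & a fixed step size can diverge\\\hline
\end{tabular}
\end{table}

\subsection{Main contributions}
\begin{itemize}
\item We prove an exponential lower bound for the randomly initialized gradient flow of \eqref{loss}. It holds for an arbitrarily small T-RIP constant of any prescribed order, in both the exact rank and the over rank case. Neither ill-conditioning, noise nor over-parameterization is needed.
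\item We exhibit a mechanism that holds almost all Fourier slices at zero for an exponential time, although each has a direction of growth with rate close to one \emph{at every moment}.
\item We determine the order $n_3^{-1/2}$ of the critical isometry constant for FGD with a fixed step size at rank one and condition number one. Above this order, spectral initialization can fail as well.
\end{itemize}

\subsection{Related work}
\subsubsection{Factorized methods in the t-SVD framework}
Liu et al.\ \cite{Liu} study spectral initialization, with sub-Gaussian measurements and a bound on the T-RIP constant that does not involve $n_3$. Karnik et al.\ \cite{Karnik} study small random initialization, again with an isometry condition free of $n_3$, and \cite{Liu26} treats the noisy case. Our results show that the T-RIP alone cannot yield such guarantees uniformly in $n_3$. They say nothing against convergence for Gaussian measurements, since our operators are specially designed. The strict-saddle geometry of low-tubal-rank sensing is studied in \cite{AK}.

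\subsubsection{Convergence and lower bounds in other frameworks}
Matrix sensing has no spurious local minima under a constant RIP \cite{BNS,GJZ}. Gradient descent avoids strict saddles almost surely \cite{Lee}, and perturbed variants escape them quickly \cite{Jin}. Rates for the unperturbed method from small initialization are known when the RIP constant is of order $r_\star^{-1/2}$ \cite{LMZ,SS}. St\"oger and Zhu \cite{SZ} pass this barrier with spectral initialization, using Gaussianity in addition to the RIP. Over-parameterization can slow the local rate to a polynomial one \cite{Xiong}.

The closest lower bound is that of Du et al.\ \cite{Du}. They design a spline function with a chain of saddles whose escape times grow geometrically, because the later coordinates contract while they wait. The same effect occurs in competing-species models \cite{ML}, and we use it as a clock. It cannot by itself prove our result, because a small T-RIP constant allows only a small fraction of the unrecovered signal directions to contract at any time. We instead exchange expanding and contracting directions. This idea comes from Ma\~n\'e and Bochi \cite{Bochi}, who use it to cancel Lyapunov exponents by perturbing a given system. Here the exchanges must be generated by the gradient flow itself, with doubly exponential accuracy, from a random starting point.

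\section{Notations and preliminaries}
Tensors are written in calligraphic letters. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The standard basis of $\mathbb C^n$ is $e_0,\dots,e_{n-1}$, and $P_0=e_0e_0^*$, $P_0^\perp=I-P_0$. The propagator of a linear differential equation is the matrix that maps initial values to final values.

\begin{definition}[Fourier slices and t-product \cite{KM}]
The Fourier slices $\overline X^{(0)},\dots,\overline X^{(n_3-1)}$ of a real tensor $\X$ are the frontal slices of its discrete Fourier transform along the third mode. The t-product $*$ and the transpose act on each Fourier slice as the matrix product and the conjugate transpose. Slices $j$ and $n_3-j$ are complex conjugates, and $\|\X\|_F^2=n_3^{-1}\sum_j\|\overline X^{(j)}\|_F^2$.
\end{definition}

\begin{definition}[Tubal-rank, spectral norm and condition number]
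The tubal-rank and the spectral norm of $\X$ are the largest rank and the largest spectral norm of a Fourier slice. The condition number is the ratio of the largest to the smallest nonzero singular value over all Fourier slices.
\end{definition}

\begin{definition}[T-RIP \cite{Zhang,Karnik}]
The operator $\M$ has the $(q,\delta)$ T-RIP if $\bigl|\|\M(\E)\|_2^2-\|\E\|_F^2\bigr|\le\delta\|\E\|_F^2$ for all symmetric tensors $\E$ of tubal-rank at most $q$.
\end{definition}

\section{Main results}
We first fix the algorithm and state the theorems. We then describe the construction and its lemmas, prove them, and discuss iteration complexity.

\subsection{Formulation}
Let $r_\star$ be the tubal-rank of $\X_\star$, let $r\ge r_\star$, and put $\E=\F*\F^*-\X_\star$. As in \cite{Liu}, the measurement tensors are symmetric. FGD with step size $\eta$ and its limit as $\eta\to0$, the gradient flow, are
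\begin{equation}\label{flow}
\F_{t+1}=\F_t-\eta\,\M^*\M(\E_t)*\F_t,\qquad\qquad \dot\F=-\M^*\M(\E)*\F .
\end{equation}
\emph{Random initialization at scale $\alpha$} gives $\F$ independent $\mathcal N(0,\alpha^2)$ entries. \emph{Spectral initialization} \cite{Liu} minimizes $\|\F*\F^*-\M^*(\mathbf y)\|_F$.

Let $\X_\circ$ be the tensor whose first entry is one and whose other entries are zero. All its Fourier slices equal $P_0$. Its tubal-rank, condition number and Frobenius norm are all one.

\subsection{Main theorems}
\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $q,r\ge1$, $\delta\in(0,1)$ and $n_3\ge C$ satisfy $(q+r)/\delta\le n_3^{1/1000}$. Then there are $n\le n_3^{2/5}$ and an operator $\M$ on $n\times n\times n_3$ tensors such that:

\textbf{(a)} $\M$ has the $(q,\delta)$ T-RIP and takes $m\le Cqnn_3/\delta^2$ measurements;

\textbf{(b)} for $\X_\star=\X_\circ$ and every $0<\alpha\le n_3^{-C(q+r)^6/\delta^{12}}$, the gradient flow from random initialization at scale $\alpha$ satisfies, with probability at least $1-n_3^{-1/40}$,
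\[
\|\F(t)*\F(t)^*-\X_\star\|_F>0.99\,\|\X_\star\|_F\qquad\text{for all }0\le t\le\exp(n_3^{1/60}).
\]
\end{theorem}

\begin{theorem}\label{fixed}
Let $r=r_\star=1$. There are absolute constants $c,C>0$ such that the following hold.

\textbf{(a)} Suppose that every Fourier slice of $\X_\star$ is a rank-one projection and that $\M$ has the $(3,cn_3^{-1/2})$ T-RIP. Let $\eta\le c$ and $\alpha\le(2nn_3)^{-C}$. With probability at least $1-(2nn_3)^{-1}$, randomly initialized FGD has $\|\E_t\|_F\le\epsilon$ for all $\epsilon\in(0,1)$ and $t\ge C\eta^{-1}\log(1/(\alpha\epsilon))$. The same holds for the flow, without the factor $\eta^{-1}$.

\textbf{(b)} Let $\X_\star=\X_\circ$, $n=2$ and $n_3>16$. There is an operator with T-RIP constant $4n_3^{-1/2}$ at every order for which spectrally initialized FGD has $\|\E_t\|\ge1$ for all $t$ and all $\eta$.

\textbf{(c)} Let $\X_\star=\X_\circ$, $n=2$ and $80n_3^{-1/2}\le\eta\le1/2$. There is an operator with T-RIP constant $20/(\eta\sqrt{n_3})$ at every order for which FGD, randomly initialized at any scale $\alpha\le n_3^{-C}$, diverges to infinity with probability at least $1-1/n_3$.
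\end{theorem}

\begin{remark}
For fixed $q,r,\delta$, Theorem \ref{main} concerns polynomially small initialization, and one operator works for all smaller scales. The number of measurements is then proportional to the degrees of freedom of a tensor of tubal-rank one.
\end{remark}

\begin{remark}
If $q\ge r+1$ and $\delta<1/5$, the landscape in Theorem \ref{main} is benign. Let $\mathcal D$ be the difference between $\F$ and the nearest exact factor. The computation of \cite{GJZ}, applied to the Fourier slices, shows that at a critical point the Hessian in direction $\mathcal D$ is
$\frac12\|\M(\mathcal D*\mathcal D^*)\|_2^2-\frac32\|\M(\E)\|_2^2\le-\frac12(1-5\delta)\|\E\|_F^2$.
Hence every critical point with $\E\ne0$ is a strict saddle.
\end{remark}

\begin{remark}
Matrix arguments do not carry over because the inequality $\|\E\|\le\|\E\|_F$ becomes $\|\E\|\le\sqrt{n_3}\|\E\|_F$ for tensors. The errors of all slices can combine into a force of size $\delta\sqrt{n_3}$ on a single slice.
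\end{remark}

\subsection{Construction and slice analysis}
Put $N=\lfloor(n_3-1)/2\rfloor-1$. We call frequency $1$ the \emph{controller}, with subscript $c$. We call the next $N$ frequencies \emph{dormant} and label them $k=1,\dots,N$. For a symmetric tensor $\E$, let $E=(E_c,E_1,\dots,E_N)$ be these Hermitian slices, and let $\|E\|_F^2$ be the sum of their squared Frobenius norms. Every positive semi-definite quadratic form $Q(E)$ defines a measurement operator through
\begin{equation}\label{MQ}
n_3\|\M(\E)\|_2^2=2Q(E)+\sum_{j\in\{0,n_3/2\}\cap\mathbb Z}\|\overline E^{(j)}\|_F^2 .
\end{equation}
The choice $Q=\|E\|_F^2$ gives an isometry. With $S=\frac12\nabla Q(E)$, the Fourier slices of the flow obey $\dot F_c=-S_cF_c$ and $\dot F_k=-S_kF_k$.

The plan is as follows. While the dormant slices are near zero, their joint error inflates the controller. The controller then passes through a chain of saddles, with geometrically growing waiting times. At every second passage it sends a short pulse to each group of dormant slices in turn. The pulse moves the grown signal coordinate into a decaying direction and replaces it by a coordinate that has been decaying since the start. The dormant slices therefore stay near zero, which sustains the controller.

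\subsubsection{The operator}
We choose three absolute constants in this order: $h_*$ large, $\gamma$ large, and $c_0$ small. From now on $C$ denotes constants that may depend on $h_*$ but not on $\gamma$ or $c_0$, and $n_3$ is sufficiently large. Set
\[
b=\frac{c_0\delta}{\sqrt{q+r}},\quad G=\lceil b^{-4}\rceil,\quad \eps=b^6,\quad L=\lfloor n_3^{1/40}\rfloor,\quad\theta=L^{-3},\quad n=L^{16},\quad K=b\sqrt N .
\]
The hypothesis of Theorem \ref{main} gives $b\ge L^{-1/20}$, $r\le L^{1/20}$ and $K\ge L^{19}$.

In the controller slice, split the coordinates as $\mathbb C^n=\mathbb Ce_0\oplus\SP\oplus\BB$. The space $\SP$ has dimension $r-1$ and will absorb the spare columns of the factor. Split $\BB=\BB_0\oplus\dots\oplus\BB_L$ into blocks. The blocks $\BB_1,\dots,\BB_L$ each have coordinates $0,\dots,2G+1$, and $\BB_0$ contains all remaining coordinates. Call $i$ \emph{active} if it is even and $2\le i\le L$. For Hermitian $X$, let $X_\SP$, $X_\BB$ and $X_{[i]}$ be its diagonal blocks on $\SP$, $\BB$ and $\BB_i$, and put
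\[
p_i=\tr X_{[i]},\qquad \pi_i=\sum_{j\le i-2}p_j .
\]
Let $Y=\gamma\diag(0,1,\dots,2G+1)$, let $v$ be the unit vector with $v(k)\propto e^{-\gamma k^2/2}$, and let $P_v=I-vv^*$. Put
\[
a_{jk}=L\bigl(2\min(j,k)+\chi_{|j-k|}\bigr),\qquad \chi_0=0,\quad\chi_1=1,\quad\chi_d=-\eps\ \ (d\ge2).
\]
Define a self-adjoint operator $\A$ on Hermitian matrices by
\begin{equation}\label{A}
\langle X,\A(X)\rangle=\sum_{j,k=0}^La_{jk}p_jp_k+2\sum_{i\text{ active}}\bigl(p_i\langle Y,X_{[i]}\rangle-\pi_i\langle P_v,X_{[i]}\rangle\bigr).
\end{equation}
The matrix $\A(X)$ is block diagonal and supported on $\BB$. On an active block it is $p_iY-\pi_iP_v$ plus a multiple of the identity, and on any other block it is a multiple of the identity. For $X\succeq0$ we have $\|\A(X)\|\le4L^2\tr X_\BB$.

Divide the dormant slices into $G$ groups of size at most $2N/G$, and let $g(k)$ be the group of slice $k$. For gains $h_{i,g}\in[0,h_*]$, to be fixed in Lemma \ref{tune}, put
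\[
J_i^\pm=2e_ie_i^*\pm\sqrt3\,(e_0e_i^*+e_ie_0^*),\qquad
H_g(X)=\sum_{i\text{ active}}h_{i,g}\bigl(X_{[i]}(2g-1,2g-1)J_i^++X_{[i]}(2g,2g)J_i^-\bigr).
\]
Finally, define
\[
u=\frac1{\sqrt N}\sum_k\langle P_0,E_k\rangle,\qquad
\ell=b\tr(E_c)_\BB-\frac b{\sqrt N}\sum_k\langle P_0^\perp,E_k\rangle,
\]
\begin{equation}\label{Q}
Q_0(E)=\|E\|_F^2+2u\ell+2\ell^2+4bu\tr(E_c)_\SP-\frac1K\langle E_c,\A(E_c)\rangle-\frac2K\sum_k\langle E_k,H_{g(k)}(E_c)\rangle .
\end{equation}
To reduce the number of measurements, let $\Pi$ project Hermitian matrices onto the orthogonal complement of all $e_je_j^*$ and $e_0e_j^*+e_je_0^*$. The component $\Pi E_k$ enters \eqref{Q} only through $\|\Pi E_k\|_F^2$. We obtain $Q$ by replacing each such term by $|\Gamma\Pi E_k|^2$, for a linear map $\Gamma$.

\begin{lemma}[The operator]\label{rip}
There is a map $\Gamma$ with $\|\Gamma\Pi\|^2\le2n$ such that, for all gains in $[0,h_*]$, the form $Q$ is positive semi-definite and the operator \eqref{MQ} satisfies Theorem \ref{main}(a).
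\end{lemma}

\subsubsection{The reduced system}
For a unit vector $w\in\BB$ we evaluate $p_i$ and $\pi_i$ at $X=ww^*$, so that $\sum_ip_i=1$. We write $\hw_i$ for the normalized component of $w$ in $\BB_i$, and $U=\langle ww^*,\A(ww^*)\rangle$. Primes denote derivatives in a rescaled time $s$. Consider
\begin{equation}\label{red}
\begin{aligned}
w'&=(\A(ww^*)+\Xi)w-(U+w^*\Xi w)w,\\
\rho'&=2K-2\bigl((1+2b^2)K-U\bigr)\rho+\xi,\\
Z'&=\bigl(D(\rho)+H_g(ww^*)+\Theta\bigr)Z,
\end{aligned}
\end{equation}
where $Z\in\mathbb C^{n\times r}$ and
\[
D(\rho)=\Bigl(\frac{1-4b^2(r-1)}\rho-b^2\Bigr)P_0-b\Bigl(\frac1\rho-2b^2\Bigr)P_0^\perp .
\]
A solution is \emph{admissible} if $\Xi$ is Hermitian and block diagonal, the errors satisfy
\[
\|\Xi\|,\ |\xi|,\ \|\Theta\|\le\nu(s):=\alpha^{1/3}e^{-bs/5},
\]
and the initial values satisfy
\begin{equation}\label{init}
\rho(0)=\tfrac12,\qquad n^{-2}\le p_j(0)\le\theta^4,\qquad|v^*\hw_j(0)|\ge\theta\qquad(1\le j\le L).
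\end{equation}
Since $|U|\le4L^2\ll K$, such a solution has $\rho\in[\frac12,2]$. Hence the first diagonal entry of $D(\rho)$ lies in $[0,2]$, and the others lie in $[-2b,-b/3]$.

\begin{lemma}[Reduction]\label{reduce}
Let $z(t)=\max_{1\le k\le N}\|F_k(t)\|_F$. With probability at least $1-1/(2L)$ there is a time $t_0$ such that $z\le\alpha^{0.9}$ on $[0,t_0]$ and the following holds. There are functions $w,\rho$ such that, in the time $s=\int_{t_0}^t\rho$, each triple $(w,\rho,F_k)$ is an admissible solution with $g=g(k)$ for as long as
\begin{equation}\label{boot}
z\le\alpha^{1/2}e^{-bs/10}.
\end{equation}
\end{lemma}

\subsubsection{The clock and the pulses}
Let $s_0=0$, and for $1\le j\le L$ let $s_j$ be the first time at which $p_j=\theta$.

\begin{lemma}[The clock]\label{clock}
Every admissible solution on $[0,\infty)$ satisfies:

(a) $1/L+\eps s_i/3\le s_{i+1}-s_i\le1+3\eps s_i$ for $0\le i<L$;

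(b) $p_j(s)\le\theta^4e^{-\eps Ls}+\theta e^{-L(s_j-s)/4}$ for $j\ge1$ and $s\le s_j$;

(c) $p_j(s)\le e^{-L(s-s_{j+1}-1)}$ for $s_{j+1}+1\le s\le s_L$.
\end{lemma}

Suppose that $i$ is active, that $w$ is supported on blocks $i-1$ and $i$, and that there are no errors. With $p=p_i$, $\omega=\log(p/(1-p))$ and $\hw=\hw_i$, equations \eqref{A} and \eqref{red} give
\begin{equation}\label{ref}
\omega'=2L+4p\,\hw^*Y\hw,\qquad\hw'=p\,(Y-\hw^*Y\hw)\hw,\qquad U=2L(i-1+p)+2p^2\,\hw^*Y\hw .
\end{equation}
The \emph{reference orbit} is the solution on $\mathbb R$ with
\[
\omega(0)=0,\qquad\hw=e^{\sigma Y}v/|e^{\sigma Y}v|,\qquad\sigma(s)=\int_{-\infty}^sp .
\]
It exists because, in the variable $x=\log(1+e^\omega)\ge0$, it is given by the regular equation $d\sigma/dx=(2L+4(1-e^{-x})\hw^*Y\hw)^{-1}$ with $\sigma=0$ at $x=0$. Since $\omega'\ge2L$, it satisfies
\begin{equation}\label{refb}
p(s)\le e^{2Ls},\qquad1-p(s)\le e^{-2Ls},\qquad|\sigma(s)-\max(s,0)|\le1/(2L).
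\end{equation}
Along this orbit, let $\rho\in[\frac12,2]$ be the bounded solution of the second equation of \eqref{red} with $\xi=0$. We call $D(\rho)+H_g(ww^*)$ the \emph{reference generator}. The orbit and $\rho$ do not depend on the gains.

\begin{lemma}[Tuning the pulses]\label{tune}
If $h_*$ and then $\gamma$ are large enough, every gain $h_{i,g}\in[0,h_*]$ can be chosen so that the following holds. Whenever $\Delta\ge100G$ and $T_1,T_2\in[\Delta-1,\Delta+1]$, the propagator of the reference generator from $-T_1$ to $T_2$ has $(0,0)$ entry of modulus at most $e^{-\gamma\Delta}$.
\end{lemma}

We fix these gains. Put
\[
\Lambda=140(3+3h_*),\qquad s_\circ=b^{-12}\log L,\qquad\Delta_i=\eps s_i/20,\qquad\hat s_i=s_i-\Delta_i,
\]
and require $\gamma\ge10\Lambda$.

\begin{lemma}[One round]\label{round}
Consider an admissible solution on $[0,\infty)$ and an active $i\le L-2$ with $s_i\ge s_\circ$. Write $\Delta=\Delta_i$ and $T=\hat s_{i+2}-\hat s_i$. Then $10\Delta\le T\le140\Delta$. The propagator of $Z$ from $\hat s_i$ to $\hat s_{i+2}$ lies within $e^{-8\Lambda\Delta}$ in norm of a matrix $\Phi$ with the following properties:

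(a) $\|\Phi\|\le2e^{\Lambda\Delta}$, $\Phi$ preserves the span of $e_0$ and $e_i$, and $\Phi(0,0)=0$;

(b) $\Phi$ multiplies every other $e_j$ by a number in $(0,e^{-bT/3}]$.
\end{lemma}

\begin{lemma}[Decay]\label{decay}
Every admissible solution on $[0,\infty)$ satisfies $\|Z(s)\|_F\le e^{Cs_\circ}e^{-bs/10}\|Z(0)\|_F$ for $s\le s_{L-1}/2$.
\end{lemma}

\begin{remark}
The pulses $J_i^\pm$ have zero $(0,0)$ entry. In the original time, the direction $e_0$ of every dormant slice thus has instantaneous growth rate $1-O(\delta^2)$ throughout. Lemma \ref{decay} says that the slice decays nevertheless.
\end{remark}

\subsection{Main proofs}

\subsubsection{Proof of Lemma \ref{rip}}
We first bound the last three terms of \eqref{Q} for arbitrary $E$. Since $|u|\le\|E\|_F$, the first is at most $4b\sqrt r\|E\|_F^2$ in modulus. The second is at most $CL^2n\|E\|_F^2/K\le b\|E\|_F^2$. For the third, the matrices $J_i^\pm$ with different $i$ are orthogonal, and each diagonal entry of $E_c$ is used by at most one group. Hence
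\[
\sum_k\|H_{g(k)}(E_c)\|_F^2\le C(N/G)\|E_c\|_F^2,
\]
and the third term is at most $C\|E\|_F^2/(b\sqrt G)\le Cb\|E\|_F^2$.

Because $2u\ell+2\ell^2\ge-u^2/2$, the form $Q_0$ is positive definite for small $c_0$. If all slices have rank at most $q$, then $|\ell|\le b\sqrt{2q}\|E\|_F$, and so
\[
\bigl|Q_0(E)-\|E\|_F^2\bigr|\le Cb\sqrt{q+r}\,\|E\|_F^2\le\tfrac\delta2\|E\|_F^2 .
\]

Let $\Gamma$ have $m'$ rows and independent $\mathcal N(0,1/m')$ entries. For a bounded symmetric set of Gaussian width $W$, the expected supremum of $\bigl||\Gamma x|-|x|\bigr|$ over the set is at most $CW/\sqrt{m'}$ \cite[Theorem 9.1.1]{V}. The image under $\Pi$ of the unit Hermitian matrices of rank at most $q$ has width at most $C\sqrt{qn}$. So some $\Gamma$ with $m'\le Cqn/\delta^2$ satisfies
$\bigl||\Gamma\Pi X|^2-\|\Pi X\|_F^2\bigr|\le\frac\delta2\|X\|_F^2$
whenever $X$ has rank at most $q$. Decomposing into rank-one matrices gives $\|\Gamma\Pi\|^2\le2n$.

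The resulting $Q$ is positive semi-definite and gives the $(q,\delta)$ T-RIP. The form \eqref{MQ} has rank at most $3n^2+N(2n+m')\le Cqnn_3/\delta^2$, so it is a sum of that many squares. \hfill$\square$

\subsubsection{Proof of Lemma \ref{reduce}}
We write $O^*(x)$ for a quantity of norm at most $n_3^Cx$. Powers of $n_3$ are absorbed by small powers of $\alpha$. We work on an interval on which $z\le\alpha^{1/2}$.

\textbf{The equations.} Let $X=F_cF_c^*$. Differentiate $Q$, using $u=-\sqrt N+O^*(z^2)$, $\Pi P_0=0$ and $\langle P_0,J_i^\pm\rangle=0$. This gives $\dot F_c=(W-X)F_c$, where $W=1\oplus K'I\oplus W_\BB$ and
\begin{align}
K'&=2K+O^*(z^2),\qquad W_\BB=(K-2b^2\tr X_\BB)I+\A(X)/K+O^*(z^2),\label{W}\\
-S_k&=\Bigl(1-\frac{b(\tr X_\BB+2\tr X_\SP)}{\sqrt N}\Bigr)P_0-b\Bigl(1-\frac{2b\tr X_\BB}{\sqrt N}\Bigr)P_0^\perp+\frac{H_{g(k)}(X)}K+O^*(z^2).\label{Sk}
\end{align}
The error in $W_\BB$ is diagonal. While $\|X\|\le3K$ we have $\tr X\le3Kr$, and hence $\|W_\BB-KI\|\le K/10$ and $\|S_k\|\le L$. Since $\dot X=WX+XW-2X^2$ and $\|W\|\le2K+1$, the bound $\|X\|\le3K$ persists.

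\textbf{Removing the spare columns.} Split $X$ along $\SP\oplus\SP^\perp$. Put $R=X_{\perp\SP}X_\SP^{-1}$, and write the rank-one Schur complement as $X_\perp-RX_\SP R^*=ff^*$. For $r=1$ there is no $R$, and $f=F_c$. Substitution into the equation for $X$ gives
\begin{equation}\label{schur}
\dot f=(W_\perp-|f|^2)f,\qquad\dot R=(W_\perp-K'-2ff^*)R,\qquad\tfrac d{dt}X_\SP^{-1}=-2K'X_\SP^{-1}+2(I+R^*R).
\end{equation}
In particular $X_\SP$ stays invertible. Write $f=(x,f_\BB)\in\mathbb Ce_0\oplus\BB$, and define $\rho=|f_\BB|^2/K$ and $w=f_\BB/|f_\BB|$.

The initial slices have independent complex Gaussian entries of variance $n_3\alpha^2$. The vector $f(0)$ consists of the $\SP^\perp$ rows of $F_c(0)$ applied to a unit kernel vector of the $\SP$ rows. It is therefore Gaussian, and $w$ is initially uniform on the sphere. By Markov's inequality, $\sum_{j\ge1}p_j>\theta^4/2$ has probability at most $2L^{-2}$. For each $j$, the events $p_j<2n^{-2}$ and $|v^*\hw_j|<2\theta$ have probabilities at most $2/n$ and $8(G+1)\theta^2$. Each $\SP$ row is within $\alpha$ of the span of the other $\SP$ rows with probability at most $1/n_3$. Thus, with probability at least $1-1/(2L)$, none of these events occurs, all initial slices are $O^*(\alpha)$, $|f_\BB(0)|\ge\alpha$, and $X_\SP(0)^{-1}=O^*(\alpha^{-2})$.

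By \eqref{schur}, $R=O^*(e^{-0.8Kt})$. Also $\|X\|\le\min\{3K,O^*(\alpha^2e^{4.1Kt})\}$, so $X=O^*(\alpha^{1/2}e^{1.1Kt})$. Likewise $x=O^*(\alpha e^t)$ and $x/|f_\BB|=O^*(e^{-0.8Kt})$. Multiplying these bounds gives
\begin{equation}\label{small}
\|RX_\SP R^*\|+|x|^2=O^*(\alpha^{1/2}e^{-t}).
\end{equation}

\textbf{The growth phase.} Let $t_0$ be the first time at which $\rho=1/2$. Before $t_0$, the logarithmic derivative of $|f_\BB|$ lies in $[K/3,1.1K]$. Hence
\[
t_0\le3K^{-1}\log(K/\alpha),\qquad e^{-1.1Kt_0}=O^*(\alpha),\qquad\int_0^{t_0}|f_\BB|^2dt\le1 .
\]
On $[0,t_0]$ we obtain $z=O^*(\alpha e^{Lt_0})\le\alpha^{0.9}$, so the standing bound on $z$ does hold up to $t_0$. By \eqref{W} and \eqref{small}, the non-scalar part of $W_\BB$ is block diagonal, and the integral of its norm over $[0,t_0]$ is at most $5L^2/K\le\theta^2$. It changes each $p_j$ by a factor $1+O(\theta^2)$ and each $\hw_j$ by $O(\theta^2)$. This proves \eqref{init} at time $t_0$.

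\textbf{After $t_0$.} Assume \eqref{boot}, and note that $s\le3(t-t_0)$. Variation of constants in the last equation of \eqref{schur} gives
\[
X_\SP^{-1}-I/(2K)=O^*\bigl(\alpha^{-2}e^{-3.9Kt}+e^{-1.6Kt}+\alpha e^{-bs/5}\bigr)=O^*(\alpha e^{-bs/5}).
\]
Together with \eqref{small}, this lets us replace $X_\SP$ by $2KI$, $X_\BB$ by $K\rho\,ww^*$ and $|f|^2$ by $K\rho$ in \eqref{W}--\eqref{schur}. The errors are $O^*(\alpha^{1/2}e^{-bs/5})$, and those in $W_\BB$ are block diagonal. The resulting equation for $\rho$ has $\dot\rho>0$ at $\rho=1/2$, so $\rho\ge1/2$ persists. Dividing the equations by $ds/dt=\rho$ gives \eqref{red}, with errors at most $\nu$. \hfill$\square$

\subsubsection{Proof of Lemma \ref{clock}}
By \eqref{A} and \eqref{red},
\[
(\log p_j)'=2\Bigl(\phi_j-\sum_kp_k\phi_k\Bigr),\qquad\phi_j=\sum_ka_{jk}p_k+O(\gamma G).
\]
We prove by induction that $p_j\le\theta$ on $[s_i,s_{i+1}]$ for all $j\notin\{i-1,i\}$. While this holds, those blocks have total mass at most $L^{-2}$ and contribute $O(1)$ to the rates. With $p=p_i$, evaluating the sums gives
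\begin{equation}\label{rates}
(\log p_j)'=2L\kappa_j+O(\gamma G),\qquad
\begin{cases}
\kappa_j\le-1,&j\le i-2,\\
\kappa_{i-1}=-p,\quad\kappa_i=1-p,\\
\kappa_{i+1}=p-\eps(1-p),\\
\kappa_j=-\eps,&j\ge i+2 .
\end{cases}
\end{equation}
The error is at most $\eps L/10$, because $\eps L\ge L^{0.7}$ and $G\le2L^{0.2}$. All $p_j$ with $j\notin\{i-1,i,i+1\}$ decrease. The induction claim therefore persists from $s_i$ to $s_{i+1}$, and it remains to show that $p_{i-1}(s_{i+1})\le\theta$.

Put $\lambda=\log(1/\theta)$, $d=\log(\theta/p_{i+1}(s_i))$ and $\tau=s_{i+1}-s_i$. By \eqref{init} and the last line of \eqref{rates} in the earlier phases,
\[
3\lambda+\eps Ls_i\le d\le L+3\eps Ls_i .
\]
Since $(\log p_{i+1})'\le2.1L$, we have $\tau\ge d/(2.1L)\ge1.4\lambda/L$.

For $i\ge1$, the quantity $\log(p_i/p_{i-1})$ starts above $-\lambda$ and grows at rate at least $1.9L$. So $p_{i-1}\le\theta$ from time $s_i+1.1\lambda/L$ on, which closes the induction. From that time on, $p_{i-1}$ decays at rate at least $L$, and $p_{i+1}$ grows at rate at least $1.8L$. The latter is also true for $i=0$. Before that time, $(\log p_{i+1})'\ge-3\eps L$. Thus
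\[
\tau\le\frac{1.1\lambda}L+\frac{d+3.3\eps\lambda}{1.8L}\le\frac dL .
\]
The two bounds on $\tau$ give (a), and the decay rates give (c).

For $s\le s_{j-1}$, claim (b) follows from the last line of \eqref{rates}. For $j=i+1$ and $s\ge s_i+1.1\lambda/L$, it follows from the growth rate $1.8L$. In the remaining interval,
$p_{i+1}\le\theta\exp(3.3\eps\lambda+1.98\lambda-1.8L\tau)\le\theta e^{-L\tau/4}$. \hfill$\square$

\subsubsection{Proof of Lemma \ref{tune}}
Fix $i$ and $g$, and regard $h=h_{i,g}$ as a variable. The reference generator preserves the span of $e_0$ and $e_i$. On that span it is the real matrix
\[
\diag(d_0(s),d_1(s))+h\bigl(u_{2g-1}(s)J^++u_{2g}(s)J^-\bigr),\qquad J^\pm=\begin{pmatrix}0&\pm\sqrt3\\\pm\sqrt3&2\end{pmatrix},
\]
where $0\le d_0\le2$, $-1\le d_1\le0$ and $u_k=p|\hw(k)|^2$.

We have $\hw(k)\propto e^{-\gamma(k-\sigma)^2/2}$. For $1\le k\le2G$, comparing coordinate $k$ with the other coordinates gives
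$|\hw(k)|^2\le e^{-2\gamma(|\sigma-k|-1/2)}$ and $1-|\hw(k)|^2\le Ce^{-2\gamma(1/2-|\sigma-k|)}$.
With \eqref{refb} and $L\ge\gamma$, it follows that
\begin{equation}\label{pulse}
\bigl|u_k(s)-\mathbf 1_{\{|s-k|\le1/2\}}\bigr|\le C\exp\Bigl(-2\gamma\bigl||s-k|-\tfrac12\bigr|\Bigr)\qquad(s\in\mathbb R).
\end{equation}

Remove the diagonal term by the substitution $Z=\exp\bigl(\int_{2g}^s\diag(d_0,d_1)\bigr)\tilde Z$. The new coefficient matrix has norm at most $3he^{3|s-2g|}(u_{2g-1}+u_{2g})$. By \eqref{pulse}, its integral is bounded uniformly for large $\gamma$. Hence its propagator $\Omega(h)$ from $-\infty$ to $\infty$ exists, is real and continuous in $h$, and has $\Omega(0)=I$.

We show that the $(0,0)$ entry of $\Omega(h)$ changes sign. First replace $u_{2g-1}$ and $u_{2g}$ by the indicators in \eqref{pulse}. Up to a factor in $[e^{-4},1]$, the entry is then $(M_-M_+)(0,0)$, where $M_\pm$ is a unit-time propagator of $hJ^\pm+\diag(d_0,d_1)$. The matrix $J^\pm$ has eigenvalues $3$ and $-1$, with top eigenvector $n_\pm=(1,\pm\sqrt3)^\top/2$. After the factor $e^{3hs}$ is divided out, solutions stay bounded and the component orthogonal to $n_\pm$ is damped at rate $4h$. Variation of constants gives
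\[
e^{-3h}M_\pm=c_\pm n_\pm n_\pm^\top+O(1/h),\qquad e^{-1}\le c_\pm\le e^2,
\]
with an absolute implied constant. Since $n_-^\top n_+=-1/2$,
\[
e^{-6h}(M_-M_+)(0,0)=-c_+c_-/8+O(1/h).
\]
We can therefore fix an absolute $h_*$ at which the entry for the indicator pulses is at most $-1$. By \eqref{pulse}, restoring the true pulses changes it by at most $C/\gamma$. So it remains negative for large $\gamma$.

By the intermediate value theorem, the $(0,0)$ entry of $\Omega(h)$ vanishes at some $h\in(0,h_*)$. Take this value as $h_{i,g}$. Outside $[-T_1,T_2]$ we have $|s-2g|\ge0.9\Delta$, so truncation changes $\Omega(h)$ by at most $Ce^{-1.5\gamma\Delta}$. Undoing the substitution multiplies the entry by at most $e^{5\Delta}$. \hfill$\square$

\subsubsection{Proof of Lemma \ref{round}}
We have $\Delta\ge b^{-6}(\log L)/20\ge100G$. Lemma \ref{clock}(a) shows that each of the three gaps between $s_{i-1},s_i,s_{i+1},s_{i+2}$ lies in $[6\Delta,70\Delta]$. This gives the bounds on $T$.

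Call a quantity \emph{negligible} if it is at most $\mu=\exp(-b^{-5}\Delta)$. Each of the following is at most $\mu^{4/3}$:
\[
e^{-L\Delta/4},\qquad e^{-\eps Ls_i/3},\qquad e^{-s_i/4},\qquad\nu(s)\ \text{ for }s\ge s_i/3 .
\]
They remain negligible after multiplication by fixed powers of $L$ and $s_i$. By Lemma \ref{clock}(b) and (c), the total mass of the blocks $j$ with $|j-i|\ge2$ is negligible in this stronger sense on $[s_i-2\Delta,\hat s_{i+2}]$. The same holds for $p_{i+1}$ on $[s_i-2\Delta,s_i+\Delta]$, and for $p_i$ on $[s_i/3,s_i-2\Delta]$.

\textbf{The initial direction is forgotten.} The vector $\hw_i$ is the normalization of the solution of
\[
\psi'=(-\pi_iP_v+p_iY+\Xi_{[i]})\psi,\qquad\psi(0)=\hw_i(0).
\]
Put $\zeta=\|Y\|p_i+\nu$. By Lemma \ref{clock}(b), $\int_0^{s_i-2\Delta}\zeta\le\theta/4$. On this interval we therefore have $|\psi|\le2$ and, by \eqref{init}, $|v^*\psi|\ge\theta/2$. Moreover $\pi_i\ge1/2$ until time $s_{i-1}\ge0.9s_i$. Hence
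\[
|P_v\psi(s_i-2\Delta)|\le2e^{-s_i/4}+2\int_{s_i/3}^{s_i-2\Delta}\zeta .
\]
After multiplication by a constant phase, which does not affect $H_g$, the vector $\hw_i(s_i-2\Delta)$ is negligibly close to $v$.

\textbf{The passage follows the reference orbit.} On $[s_i-2\Delta,s_i+\Delta]$, the pair $(\log(p_i/p_{i-1}),\hw_i)$ satisfies \eqref{ref} with negligible errors. Here we use that block $i-1$ is not active, so its direction is irrelevant. Translate the reference orbit in time so that the two values of $\omega$ agree at $s_i-2\Delta$. The reference value of $\sigma$ there is at most $e^\omega/(2L)$, so the two directions are negligibly close as well.

The vector field in \eqref{ref} has Lipschitz constant at most $C\gamma G$ in $(\omega,\hw)$. This constant does not involve $L$. By Gronwall's inequality, the two solutions stay within $C\mu e^{C\gamma G\Delta}\le\mu^{1/2}$ of each other, provided $c_0$ is small. At time $s_i$ we have $\omega=\log\theta+O(1)$, so $s_i$ corresponds to a reference time in $[-1,0]$. The equation for $\rho$ is linear and contracts at rate at least $K$. Thus the true and reference values of $\rho$ differ by at most $\mu^{1/3}$ on $[s_i-\Delta,s_i+\Delta]$. On this interval the generator of $Z$ is consequently within $e^{-\gamma\Delta}$ of the reference generator.

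\textbf{After the passage.} At time $s_i+\Delta$ the reference orbit has $\sigma\ge\Delta-2$. So the angle between $\hw_i$ and the last coordinate axis of $\BB_i$ is at most $e^{-\gamma\Delta/2}$. This axis is the top eigendirection of $Y$, and the angle can therefore increase at rate at most $\pi_i+\nu$. All other active blocks have negligible mass until $\hat s_{i+2}$. On $[s_i+\Delta,\hat s_{i+2}]$, the generator of $Z$ is thus within $Ce^{-\gamma\Delta}$ of the diagonal matrix $D(\rho)$.

Let $\Phi_0$ be the propagator of the reference generator on $[s_i-\Delta,s_i+\Delta]$, followed by that of $D(\rho)$ up to $\hat s_{i+2}$. All generators have norm at most $3+3h_*=\Lambda/140$. Hence $\|\Phi_0\|\le e^{\Lambda\Delta}$, and the true propagator lies within $C\Delta e^{(\Lambda-\gamma)\Delta}$ of $\Phi_0$. The matrix $\Phi_0$ preserves the span of $e_0$ and $e_i$ and satisfies (b). By Lemma \ref{tune}, $|\Phi_0(0,0)|\le e^{(\Lambda-\gamma)\Delta}$. Set this entry to zero to obtain $\Phi$, and use $\gamma\ge10\Lambda$. \hfill$\square$

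\subsubsection{Proof of Lemma \ref{decay}}
For $i$ as in Lemma \ref{round}, split $Z(\hat s_i)$ into row $0$, the old rows $1,\dots,i-1$, and the fresh rows $i,\dots,n-1$. Let $z_i$, $x_i$ and $y_i$ be their respective Frobenius norms. Put $B=e^{\Lambda\Delta_i}$ and $\Sigma=x_i+y_i+z_i$. Lemma \ref{round} gives
\begin{align*}
y_{i+2}&\le e^{-bT/3}y_i+B^{-8}\Sigma,\\
z_{i+2}&\le2By_i+B^{-8}\Sigma,\\
x_{i+2}&\le e^{-bT/3}x_i+2B(y_i+z_i)+B^{-8}\Sigma .
\end{align*}
The second line has no term $Bz_i$, precisely because $\Phi(0,0)=0$.

Define $V_i=x_i+e^{2\Lambda\Delta_i}z_i+e^{4\Lambda\Delta_i}y_i$. Since $\Delta_{i+2}-\Delta_i\le\eps T$,
\[
V_{i+2}\le e^{4\Lambda\eps T}\bigl(e^{-bT/3}+9/B\bigr)V_i\le e^{-bT/4}V_i .
\]
The last step uses $10\Delta_i\le T\le140\Delta_i$, the relation $\eps=b^6$, and the fact that $b\Delta_i$ is large.

The first active index $i_0$ with $s_{i_0}\ge s_\circ$ has $s_{i_0}\le2s_\circ$. The generator of $Z$ is bounded by an absolute constant. This proves the lemma up to $\hat s_{i_0}$ and gives $V_{i_0}\le e^{Cs_\circ}\|Z(0)\|_F$. For $s\in[\hat s_i,\hat s_{i+2}]$ with $i_0\le i\le L-2$,
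\[
\|Z(s)\|_F\le e^{\Lambda\Delta_i}V_i\le e^{Cs_\circ+\Lambda\Delta_i-b\hat s_i/4}\|Z(0)\|_F\le e^{Cs_\circ-bs/10}\|Z(0)\|_F .
\]
These intervals extend beyond $s_{L-1}/2$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{main}}
Claim (a) is Lemma \ref{rip}. For claim (b), work on the event of Lemma \ref{reduce}. Suppose that \eqref{boot} first becomes an equality at $s=s^*$. Continue \eqref{red} beyond $s^*$ with zero errors. This gives admissible solutions on $[0,\infty)$ that agree with the flow up to $s^*$. If equality never occurs, no continuation is needed.

By Lemma \ref{decay}, for $s\le s_{L-1}/2$ each of these solutions satisfies
\[
\|Z(s)\|_F\le L^{Cb^{-12}}\alpha^{0.9}e^{-bs/10}<\alpha^{1/2}e^{-bs/10},
\]
where we used the hypothesis on $\alpha$. Hence \eqref{boot} holds for the flow up to $s=s_{L-1}/2$. Since $\rho\le2$, Lemma \ref{clock}(a) shows that this takes time at least
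\[
\frac{s_{L-1}}4\ge\frac{(1+\eps/3)^{L-2}}{4L}\ge\exp(L^{0.7}/5)\ge\exp(n_3^{1/60}).
\]
Throughout this time, every dormant slice has $\|F_kF_k^*-P_0\|_F\ge1-\alpha$. Therefore $\|\E\|_F^2\ge(2N/n_3)(1-\alpha)^2>0.99^2$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{fixed}}
\textbf{Proof of claim (a).} Let $x_jx_j^*$ and $f_j$ be the Fourier slices of $\X_\star$ and $\F$. Let $R_j$ be those of $(\M^*\M-I)\E$. The update is
\[
f_j^+=\bigl(I+\eta(x_jx_j^*-|f_j|^2I-R_j)\bigr)f_j .
\]
Polarize the T-RIP and test against tensors of tubal-rank one supported on the frequencies $\pm j$. This gives $\|R_j\|\le c\max_k\|\overline E^{(k)}\|_F$. For small $c$, the bound $|f_j|^2\le1.1$ is then preserved, and $\|R_j\|\le3c$.

Put $M=2nn_3$. At $\F=0$, the matrix $x_jx_j^*-R_j$ is deterministic. Its top eigenvector is within $O(c)$ of $x_j$, and its spectral gap is at least $1/2$. With probability at least $1-1/M$, every initial $f_j$ has norm at most $\alpha M^3$ and overlap at least $\alpha M^{-3}$ with this eigenvector. For $O(\eta^{-1}\log M)$ steps, the iteration differs from its linearization at zero by at most $M^{O(1)}\alpha^3$. After these steps, $|f_j|\ge\alpha M^{-3}/2$, and the tangent $\zeta_j$ of the angle between $f_j$ and $x_j$ is at most $0.1$.

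From then on, with $e=\max_j\max\{\zeta_j,\,||f_j|^2-1|\}$, the update gives
\[
\zeta_j^+\le(1-\eta/2)\zeta_j+3\eta\|R_j\|,\qquad
\frac{|f_j^+|^2}{|f_j|^2}=1+2\eta\Bigl(\frac1{1+\zeta_j^2}-|f_j|^2\Bigr)+O(c\eta e),
\]
and $\|R_j\|=O(ce)$. Thus $\zeta_j\le0.1$ persists. Each $|f_j|^2$ grows by a factor of at least $1+\eta/10$ per step until it enters $[0.9,1.1]$, where it stays. This takes $O(\eta^{-1}\log(1/\alpha))$ steps. Afterwards $e^+\le(1-\eta/4)e$, and $\|\E\|_F=O(e)$. The event used does not depend on $\eta$, so letting $\eta\to0$ gives the claim for the flow.

\textbf{Proof of claim (b).} Use \eqref{MQ} with $Q=\|E\|_F^2-4N^{-1/2}u\langle P_0,E_c\rangle$. Its isometry constant is at most $2N^{-1/2}\le4n_3^{-1/2}$. The controller slice of $\M^*(\mathbf y)$ is $P_0-2P_0=-P_0$. Spectral initialization therefore sets $F_c=0$, and FGD preserves this. So $E_c=-P_0$ forever.

\textbf{Proof of claim (c).} Put $K=10/\eta$ and use $Q=\|E\|_F^2-2KN^{-1/2}u\langle e_1e_1^*,E_c\rangle$. Its isometry constant is at most $KN^{-1/2}\le20/(\eta\sqrt{n_3})\le1/4$. Let $x=e_1^*F_c$ and $z=\max_k|F_k|$. One step multiplies $|x|$ by at least $\eta(|x|^2+K-Kz^2)-1$. It multiplies $z$ by at most $1+\eta(1+z^2+K|x|^2/N)$. If
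\begin{equation}\label{div}
z^2\le\tfrac12+|x|^2/(2K),
\end{equation}
these factors are at least $4+\eta|x|^2/2$ and at most $2+\eta|x|^2/4$, respectively. Then $|x|$ at least quadruples and $z/|x|$ at least halves.

With probability at least $1-1/n_3$, initially $z\le n_3^3\alpha$ and $z/|x|\le n_3^3$. While $z/|x|>(2K)^{-1/2}$ and $z^2\le1/2$, the quantity $z$ grows by a factor of at most $5$ per step. For $\alpha\le n_3^{-C}$, the ratio thus falls below $(2K)^{-1/2}$ within $O(\log n_3)$ steps, before $z^2$ reaches $1/2$. From then on \eqref{div} always holds, and $|x|\to\infty$. \hfill$\square$

\subsection{Complexity analysis}
Guarantees for FGD typically assert that, for every sufficiently small step size $\eta$, recovery takes at most $T/\eta$ iterations. Under a constant T-RIP, no such statement can hold with $T$ polynomial in $n$, $n_3$ and $\log(1/\alpha)$.

\begin{corollary}
For the operator and each scale $\alpha$ in Theorem \ref{main}, there is $\eta_0>0$ with the following property. With probability at least $1-2n_3^{-1/40}$, randomly initialized FGD with any step size $\eta\le\eta_0$ has relative error above $0.98$ during its first $\eta^{-1}\exp(n_3^{1/60})$ iterations.
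\end{corollary}
\begin{IEEEproof}
Restrict the initialization to a ball of probability at least $1-n_3^{-1/40}$. FGD is Euler's method for the flow. As $\eta\to0$, it converges to the flow uniformly over this ball and over bounded time intervals.
\end{IEEEproof}

The threshold $\eta_0$ depends on the instance, and we do not claim that it is only polynomially small. The gains are tuned for continuous time, and the construction does not withstand injected noise. This agrees with the fast convergence of perturbed gradient descent \cite{Jin}.

\section{Conclusion}
A small T-RIP constant makes the factorized LTRTR loss free of spurious local minima, but it does not make the gradient flow efficient. The flow can need time exponential in a power of $n_3$, even for a target with one nonzero entry, known rank and no noise. Any guarantee for it that is uniform in $n_3$ must therefore use more about the measurements than the T-RIP, or require a constant that decays polynomially in $n_3$. For a fixed step size at rank one and condition number one, the correct order of that constant is $n_3^{-1/2}$.

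Three questions remain open. First, our results cover fixed and sufficiently small step sizes, but not inverse-polynomial ones below the order $n_3^{-1/2}$. Second, we have not optimized the exponents, and the critical constant for the flow is only located between the orders $n_3^{-1/2}$ and $n_3^{-1/1000}$. Third, the construction relies on the separate rank constraint in each Fourier slice, which prevents the controller from using the idle columns of the dormant slices. It does not decide whether the same delay can occur for exactly parameterized matrices of large rank.

\end{document}
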